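\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{float}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Improved lower bounds for the Shannon capacity of four~odd~cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\begin{sloppypar}
We prove that
$\Theta(C_{13})>6.315897$,
$\Theta(C_{19})>9.357287$,
$\Theta(C_{21})>10.359354$ and
$\Theta(C_{23})>11.345959$.
This improves four of the seven bounds of Buys, Polak and Zuiddam (2026),
three of them in the second decimal place. Those three come from winding a long
circulant graph around a product of two small fraction graphs. The same
construction shows that $\Theta(C_n)^3\geq n\,\Theta(C_{n(n-1)/4})$ for all
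$n\geq9$ with $n\equiv1\pmod 4$. The bound for $C_{19}$ comes from a new
starting point for Gao's recursion. All constructions can be checked by hand.
\end{sloppypar}
\end{abstract}

\section{Introduction}

Write $\alpha(G)$ for the independence number of a finite graph~$G$ and
$\boxtimes$ for the strong product. The \emph{Shannon capacity}
$\Theta(G):=\sup_{d\geq1}\alpha(G^{\boxtimes d})^{1/d}$ measures how much can
be sent without error over a channel with confusability
graph~$G$~\cite{shannon}. For the pentagon it equals Lov\'asz's upper bound
$\vartheta(C_5)=\sqrt5$~\cite{lovasz}, and it is not known for any longer odd
cycle. Most lower bounds start from the cube packings of Baumert et
al.~\cite{baumert} or from computer searches in small
powers~\cite{matost,polsch,deboer}.

In 2026, Itty, Rosin, Carstensen and Reichman~\cite{itty} found independent
sets that are larger than the squares of the best known ones.
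Gao~\cite{gao} turned their construction into a recursion, and Buys, Polak and
Zuiddam~\cite{bpz} used it to improve the bounds for
$n=7,11,13,15,19,21,23$. Stronger recursions
followed~\cite{bpzrepo,tandon}; see~\cite{pulik} for later work on~$C_7$.

We improve the bounds for $n=13,19,21,23$. For $C_{13}$ and $C_{21}$ we use no
recursion. Instead we transfer independent sets from powers of a much longer
circulant graph, where dense packings are easy to write down. The bound for
$C_{23}$ follows from the one for $C_{21}$. In these three cases the gap
between the bound of~\cite{bpz} and $\vartheta(C_n)$ shrinks by more than
$13\%$. For $C_{19}$ we keep Gao's recursion and give it a better input. We
obtain no improvement for $C_7$, $C_{11}$ or $C_{15}$.

\section{Fraction graphs and the winding theorem}

Two vertices are \emph{confusable}, written $u\simeq v$, if they are equal or
adjacent. Vertices of a strong product are confusable exactly when they are
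confusable in every coordinate. Let $|x|_n$ be the distance from $x$ to
$n\mathbb Z$. The \emph{fraction graph} $E_{n/q}$ has vertex set
$\mathbb Z_n$, with $u\simeq v$ if and only if $|u-v|_n<q$. Thus
$C_n=E_{n/2}$.

As in~\cite{polsch,deboer,lattice}, we move between circles of different
lengths by rounding. The map $r(x)=\lfloor nx/M\rfloor$ from $\mathbb Z_M$ to
$\mathbb Z_n$ is well defined and satisfies
\begin{equation}\label{eq:round}
  \Bigl|\,|r(x)-r(x')|_n-\frac nM\,|x-x'|_M\Bigr|<1,
\end{equation}
because $r(x)-r(x')$ differs from $n(x-x')/M$ by less than~$1$. The same holds
for the maps $\lceil nx/M\rceil$ and $\lfloor nx/M\rfloor+1$.

We need two elementary lemmas. The first is the expansion argument of Baumert
et al.

\begin{lemma}[\cite{baumert}]\label{lem:expand}
For odd $n'\geq n\geq5$ and $d\geq1$ we have
$\alpha(C_{n'}^{\boxtimes d})\geq(n'/n)^d\,\alpha(C_n^{\boxtimes d})$.
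\end{lemma}

\begin{proof}
An independent set $I$ in $C_n\boxtimes H$ is the same thing as a cyclic
sequence $F_0,\dots,F_{n-1}$ of independent sets in $H$ in which no vertex of
one term is confusable with a vertex of the next. After a rotation,
$|F_0|+|F_1|\geq2|I|/n$. The sequence $F_0,F_1,F_0,F_1,F_2,\dots,F_{n-1}$ then
shows that $\alpha(C_{n+2}\boxtimes H)\geq\frac{n+2}{n}\,\alpha(C_n\boxtimes H)$.
Apply this repeatedly in each coordinate.
\end{proof}

The second lemma pulls an independent set back along a linear map. Itty et
al.~\cite{itty} used such a pullback for $C_{13}^{\boxtimes6}$ and searched the
quotient graph by computer. For the map below, the quotient is a fraction
graph.

\begin{lemma}\label{lem:quot}
For $n\geq8$ and every finite graph $H$ we have
$\alpha(C_n^{\boxtimes2}\boxtimes H)\geq n\,\alpha(E_{n/4}\boxtimes H)$.
\end{lemma}

\begin{proof}
Let $J$ be independent in $E_{n/4}\boxtimes H$. The set
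$I=\{(x,y,h):(x+2y,h)\in J\}$ has size $n|J|$. Suppose that
$(x,y,h)\simeq(x+a,y+b,h')$ both lie in $I$, where $a,b\in\{-1,0,1\}$. Since
$|a+2b|\leq3$, their images in $J$ are confusable, and therefore equal. So
$h=h'$ and $a+2b=0$, which forces $a=b=0$. Hence $I$ is independent.
\end{proof}

For $n=4m+1$ with $m\geq2$, let $\Gamma_n$ be the graph on $\mathbb Z_{mn}$ in
which
\[
  p\simeq p'\quad\Longleftrightarrow\quad
  |p-p'|_{mn}\in\{0,1,2,3,\,n-3,\,n-2\}.
\]
This is $E_{mn/4}$ with chords of two lengths added.

\begin{theorem}\label{thm:wind}
Let $n=4m+1$ with $m\geq2$. For every $d\geq1$,
\[
  \alpha(C_n^{\boxtimes3d})\geq n^{d}\,\alpha(C_{mn}^{\boxtimes d})
  \qquad\text{and}\qquad
  \alpha(C_n^{\boxtimes4d})\geq n^{2d}\,\alpha(\Gamma_n^{\boxtimes d}).
\]
In particular, $\Theta(C_n)^3\geq n\,\Theta(C_{mn})$ and
$\Theta(C_n)^4\geq n^2\,\Theta(\Gamma_n)$.
\end{theorem}

\begin{proof}
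Consider the map
\[
  w:\mathbb Z_{mn}\to\mathbb Z_n\times\mathbb Z_n,\qquad
  w(p)=\bigl(p\bmod n,\ \lfloor p/m\rfloor\bigr),
\]
which winds $m$ times around the first circle and once around the second. Let
$q\in\{2,4\}$, suppose that $w(p)\simeq w(p')$ in $E_{n/q}\boxtimes E_{n/4}$,
and put $\delta=|p-p'|_{mn}$. The first coordinate gives $|\delta|_n<q$. The
second coordinates are at distance at most~$3$, so \eqref{eq:round} gives
$\delta<4m$, that is, $\delta\leq n-2$.

For $q=2$ it follows that $\delta\leq1$, so $p\simeq p'$ in $C_{mn}$. For $q=4$
it follows that $\delta\in\{0,1,2,3,n-3,n-2\}$, so $p\simeq p'$ in $\Gamma_n$.
Thus in both cases $w$ sends non-confusable vertices to non-confusable
vertices. Applying it in each coordinate gives
\[
  \alpha\bigl((C_n\boxtimes E_{n/4})^{\boxtimes d}\bigr)
     \geq\alpha(C_{mn}^{\boxtimes d}),
  \qquad
  \alpha\bigl(E_{n/4}^{\boxtimes2d}\bigr)\geq\alpha(\Gamma_n^{\boxtimes d}).
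\]
Now use Lemma~\ref{lem:quot} to replace the factors $E_{n/4}$ by
$C_n^{\boxtimes2}$ one at a time. Each replacement gains a factor~$n$.
\end{proof}

\begin{example}
Take $n=13$, so that $mn=39$. From $\alpha(C_{39})=19$ we get
$\alpha(C_{13}^{\boxtimes3})\geq247$. From the classical value
$\alpha(C_{39}^{\boxtimes2})=370$ \textup{\cite{baumert}} we get
$\alpha(C_{13}^{\boxtimes6})\geq13^2\cdot370=62530$, which is the size reached
by local search in~\textup{\cite{itty}}.
\end{example}

\section{The four bounds}

\begin{theorem}\label{thm:main}
We have
\begin{align*}
  \Theta(C_{13})&\geq(507^5/33)^{1/15}>6.315897,\\
  \Theta(C_{19})&\geq7666^{1/4}\cdot1.1577^{1/8192}>9.357287,\\
  \Theta(C_{21})&\geq(682\cdot21^4)^{1/8}>10.359354,\\
  \Theta(C_{23})&\geq\tfrac{23}{21}\,(682\cdot21^4)^{1/8}>11.345959.
\end{align*}
\end{theorem}

\begin{table}[H]
\centering
\begin{tabular}{@{}rrllll@{}}
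\toprule
$n$ & power & new bound & bound of~\cite{bpz} & improvement & $\vartheta(C_n)$ \\
\midrule
$13$ & $15$   & $6.315897$  & $6.302455$  & $1.3\cdot10^{-2}$ & $6.404168$ \\
$19$ & $8192$ & $9.357287$  & $9.357192$  & $9.4\cdot10^{-5}$ & $9.434771$ \\
$21$ & $8$    & $10.359354$ & $10.342455$ & $1.6\cdot10^{-2}$ & $10.441032$ \\
$23$ & $8$    & $11.345959$ & $11.328224$ & $1.7\cdot10^{-2}$ & $11.446193$ \\
\bottomrule
\end{tabular}
\caption{Theorem~\ref{thm:main} compared with~\cite{bpz} and with the Lov\'asz
bound. The second column is the strong power used. All decimals are truncated.}
\label{tab:bounds}
\end{table}

The repository~\cite{bpzrepo} contains later refinements of the bounds
of~\cite{bpz}, based on the richer product rules described in~\cite{tandon}. We
could not check its current figures. The ones we recall are about $6.30293$ for
$C_{13}$ and $9.35720$ for $C_{19}$, and Theorem~\ref{thm:main} exceeds both.
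We now prove the theorem one cycle at a time.

\subsection*{The cycle \(C_{13}\)}

Following~\cite{baumert}, take the $33^4$ solutions of
$x_1+2x_2+4x_3+8x_4+16x_5=0$ in $\mathbb Z_{33}^5$. On a nonzero vector in
$\{-1,0,1\}^5$ this linear form takes a nonzero integer value of absolute value
at most~$31$. So the solutions are independent in $C_{33}^{\boxtimes5}$, and
Lemma~\ref{lem:expand} gives $\alpha(C_{39}^{\boxtimes5})\geq39^5/33$. By
Theorem~\ref{thm:wind} with $m=3$ and $d=5$,
\[
  \alpha(C_{13}^{\boxtimes15})\geq13^5\cdot39^5/33=507^5/33.
\]

The earlier bounds came from the value
$\alpha(C_{13}^{\boxtimes3})=247$~\cite{baumert,bohman}, then from the set of
size $62530$ in the sixth power~\cite{itty}, and then from Gao's recursion
applied to a set of that size~\cite{bpz}.

\subsection*{The cycle \(C_{19}\)}

We state Gao's product lemma in the notation of~\cite{bpz}. Here $N[\,\cdot\,]$
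denotes the closed neighbourhood. A tuple $(I,S,f_0,f_1,X)$, with
$S\subseteq I\subseteq V(G)$, $X\subseteq V(G)$ and $f_0,f_1:S\to V(G)$, is
\emph{valid} for $G$ if
\begin{itemize}
\item[(a)] each of $I$, $X$, $f_0(S)$, $f_1(S)$ is independent;
\item[(b)] each $s\in S$ equals exactly one of $f_0(s),f_1(s)$, and
  $N[f_0(s)]\cap I=N[f_1(s)]\cap I=\{s\}$;
\item[(c)] the sets $X_0=X\cap N[f_0(S)]$ and $X_1=X\cap N[f_1(S)]$ are
  disjoint.
\end{itemize}
Its \emph{profile} is $(|I|,|S|,|X|,|X\setminus(X_0\cup X_1)|)$. We only need
the case of two equal factors.

\begin{theorem}[{\cite{gao}; see \cite[Theorem~1]{bpz}}]\label{thm:gao}
If a finite graph $G$ has a valid tuple with profile $(a,b,c,d)$, then
$G\boxtimes G$ has one with profile
$\bigl((a-b)^2+2bc,\ 2bd,\ c^2,\ d^2+(c-d)^2\bigr)$.
\end{theorem}

Put $M=7666$, so that $19^4+1=17M$ and $19\cdot807=2M+1$. Both $I$ and $X$ will
be obtained by rounding the orbit
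\[
  x(t)=(t,\,19t,\,19^2t,\,19^3t)\in\mathbb Z_M^4,\qquad t\in\mathbb Z_M,
\]
whose coordinates we number $0,1,2,3$. Orbits of this kind are studied
in~\cite{deboer,lattice}. For completeness we prove the property we use.

\begin{lemma}\label{lem:orbit}
If $t\neq0$ in $\mathbb Z_M$, then $|19^jt|_M\geq807$ for some
$j\in\{0,1,2,3\}$.
\end{lemma}

\begin{proof}
Suppose not. Since $19^4\equiv-1\pmod M$, there are integers $x_j\equiv19^jt$
with $|x_j|\leq806$ and $x_{j+4}=-x_j$ for all $j\geq0$. The integers
$k_j=(19x_j-x_{j+1})/M$ satisfy $|k_j|\leq2$ and $k_{j+4}=-k_j$. Telescoping
gives
\begin{equation}\label{eq:digits}
  17x_0=19^3k_0+19^2k_1+19k_2+k_3,
\end{equation}
so $17$ divides $8k_0+4k_1+2k_2+k_3$. If all $|k_j|\leq1$, this forces all
$k_j=0$, and then $t=0$.

Otherwise, after multiplying $t$ by a power of $19$, we may assume that
$k_0=2$. Whenever $k_j=2$ we have $x_{j+1}=19x_j-2M<0$, and hence
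$k_{j+1}\leq0$. In particular $k_1\leq0$. So $4k_1+2k_2+k_3$ lies in $[-14,6]$
and is $1$ modulo~$17$, which means that it equals~$1$. The possibilities for
$(k_1,k_2,k_3)$ are $(0,0,1)$, $(0,1,-1)$ and $(-1,2,1)$. By
\eqref{eq:digits} the first two give $x_0=807$ and $x_0=808$. The third has
$k_2=2$ and $k_3>0$. Each case is a contradiction.
\end{proof}

\begin{lemma}\label{lem:tuple}
The graph $C_{19}^{\boxtimes4}$ has a valid tuple with profile
$(7666,4,7666,7658)$.
\end{lemma}

\begin{proof}
For $o\in\mathbb Z_M^4$ define, coordinate by coordinate,
\[
  y_o(t)=\bigl\lceil19\,(x(t)-o)/M\bigr\rceil\in\mathbb Z_{19}^4.
\]
Since $19\cdot807/M>2$, Lemma~\ref{lem:orbit} and \eqref{eq:round} show that
the $M$ words $y_o(t)$ are pairwise non-confusable. This remains true if
$\lceil\,\cdot\,\rceil$ is replaced by $\lfloor\,\cdot\,\rfloor+1$ in any set of
coordinates. Because $\gcd(19,M)=1$, making this replacement in coordinate $j$
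changes just one word: it adds the unit vector $e_j$ to $y_o(t)$ for the unique
$t$ with $19^jt=o_j$.

Let $u=(-8,13,-13,13)$ and $v=(35,33,71,793)$, and let $\rho$ be the
automorphism $\rho(z)=(z_0-1,\,2-z_1,\,z_2-1,\,2-z_3)$ of
$C_{19}^{\boxtimes4}$. Then
\[
  I=\{y_u(t):t\in\mathbb Z_M\}
  \qquad\text{and}\qquad
  X=\{\rho(y_v(t)):t\in\mathbb Z_M\}
\]
are independent sets of size $M$. The following four words lie in $I$.
\begin{center}
\begin{tabular}{@{}rll@{}}
\toprule
$t$ & $x(t)-u$ & $y_u(t)$\\
\midrule
$-8$    & $(0,-165,-2875,-1223)$ & $s_0=(0,0,-7,-3)$\\
$2825$  & $(2833,0,260,-2986)$   & $s_1=(8,0,1,-7)$\\
$-2973$ & $(-2965,-2838,0,-260)$ & $s_2=(-7,-7,0,0)$\\
$-247$  & $(-239,2960,2838,0)$   & $s_3=(0,8,8,0)$\\
\bottomrule
\end{tabular}
\end{center}
Put $S=\{s_0,s_1,s_2,s_3\}$, $f_0(s_j)=s_j$ and $f_1(s_j)=s_j+e_j$. Changing
the rounding in coordinate $j$ alone shows that $s_j+e_j$ is not confusable
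with any word of $I\setminus\{s_j\}$. Changing it in all four coordinates shows
that $f_1(S)$ is independent. This proves (a) and~(b).

Next, $X$ contains the eight distinct words $s_j-e_j$ and $s_j+2e_j$.
\begin{center}
\begin{tabular}{@{}rlll@{}}
\toprule
$t$ & $x(t)-v$ & $y_v(t)$ & $\rho(y_v(t))$\\
\midrule
$35$    & $(0,632,-2768,1626)$   & $(0,2,-6,5)$ & $s_0-e_0$\\
$842$   & $(807,633,-2749,1987)$ & $(3,2,-6,5)$ & $s_0+2e_0$\\
$3272$  & $(3237,807,557,3473)$  & $(9,3,2,9)$  & $s_1-e_1$\\
$3633$  & $(3598,0,556,3454)$    & $(9,0,2,9)$  & $s_1+2e_1$\\
$-2633$ & $(-2668,3602,0,556)$   & $(-6,9,0,2)$ & $s_2-e_2$\\
$-2652$ & $(-2687,3241,807,557)$ & $(-6,9,3,2)$ & $s_2+2e_2$\\
$264$   & $(229,-2683,3241,807)$ & $(1,-6,9,3)$ & $s_3-e_3$\\
$265$   & $(230,-2664,3602,0)$   & $(1,-6,9,0)$ & $s_3+2e_3$\\
\bottomrule
\end{tabular}
\end{center}
Any word confusable with $s_j$ or $s_j+e_j$ is also confusable with $s_j-e_j$
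or $s_j+2e_j$. If it lies in the independent set $X$, it must therefore be one
of these two words. Of the two, only $s_j-e_j$ is confusable with $s_j$, and
only $s_j+2e_j$ is confusable with $s_j+e_j$. Hence
$X_0=\{s_j-e_j:0\leq j\leq3\}$ and $X_1=\{s_j+2e_j:0\leq j\leq3\}$. This
proves~(c) and gives the stated profile.
\end{proof}

Apply Theorem~\ref{thm:gao} to this tuple $k$ times, and call the resulting
profile $(a_k,b_k,c_k,d_k)$. By induction, $c_k=M^{2^k}$ and $c_k-d_k=2b_k$. So
the ratios $\beta_k=b_k/c_k$ and $\gamma_k=a_k/c_k-1$ start at $\beta_0=4/M$,
$\gamma_0=0$ and satisfy
\[
  \beta_{k+1}=2\beta_k(1-2\beta_k),\qquad
  \gamma_{k+1}=2\gamma_k+(\beta_k-\gamma_k)^2.
\]
In particular $0\leq\beta_k\leq\frac14$ and $\gamma_k\geq0$. In this range the
first expression increases with $\beta_k$. The second increases with
$\gamma_k$, and it increases with $\beta_k$ when $\beta_k\geq\gamma_k$.
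Rounding down to eight decimals after every step therefore gives the following
lower bounds.
\begin{center}
\begin{tabular}{@{}rrr@{\qquad\qquad}rrr@{}}
\toprule
$k$ & $10^8\beta_k\geq$ & $10^8\gamma_k\geq$ &
$k$ & $10^8\beta_k\geq$ & $10^8\gamma_k\geq$\\
\midrule
$0$ & $52178$   & $0$     & $6$  & $3129010$  & $52008$\\
$1$ & $104247$  & $27$    & $7$  & $5866391$  & $198695$\\
$2$ & $208059$  & $162$   & $8$  & $10356200$ & $718617$\\
$3$ & $414386$  & $756$   & $9$  & $16422364$ & $2366064$\\
$4$ & $821903$  & $3222$  & $10$ & $22056966$ & $6707923$\\
$5$ & $1616785$ & $13146$ & $11$ &            & $15771777$\\
\bottomrule
\end{tabular}
\end{center}
We conclude that
$\alpha(C_{19}^{\boxtimes8192})\geq a_{11}\geq1.1577\cdot7666^{2048}$.

The bound $\alpha(C_{19}^{\boxtimes4})\geq7666$ is due to Baumert et
al.~\cite{baumert}, and the tuple of~\cite{bpz} has profile
$(7666,2,7666,7661)$. Our gain comes from having one movable word for each of
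the four coordinates. The idea of taking a reflected code as the auxiliary set
$X$ appears for $C_7$ in~\cite{itty}.

\subsection*{The cycle \(C_{21}\)}

Here $m=5$. The graph $\Gamma_{21}$ has vertex set $\mathbb Z_{105}$, and its
confusable distances are $0,1,2,3,18,19$. Define
$r:\mathbb Z_{682}\to\mathbb Z_{105}$ by $r(x)=\lfloor105x/682\rfloor$. We
claim that the $682$ words
\[
  \bigl(r(t),\,r(26t)\bigr),\qquad t\in\mathbb Z_{682},
\]
are pairwise non-confusable in $\Gamma_{21}^{\boxtimes2}$.

If $r(x)\simeq r(x')$, then \eqref{eq:round} shows that
$\frac{105}{682}|x-x'|_{682}$ lies in $[0,4)\cup(17,20)$. So $|x-x'|_{682}$
belongs to
\[
  U=\{0,\dots,25\}\cup\{111,\dots,129\}.
\]
It therefore suffices to show that $|26t|_{682}\notin U$ for all
$t\in U\setminus\{0\}$. Let $z\in\{0,\dots,681\}$ be the residue of $26t$. If
$1\leq t\leq25$, then $z=26t$. If $t=111+j$ with $0\leq j\leq18$, then
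$z=158+26j$. In both cases $26\leq z\leq650$, and $z$ is $0$ or $2$
modulo~$26$. But an integer $z$ in this range with $|z|_{682}\in U$ lies in
\[
  [111,129]=4\cdot26+[7,25]
  \qquad\text{or}\qquad
  [553,571]=21\cdot26+[7,25].
\]
This proves the claim. Theorem~\ref{thm:wind} with $d=2$ now gives
\[
  \alpha(C_{21}^{\boxtimes8})\geq682\cdot21^4=132\,636\,042.
\]

The orbit we used is of the standard kind for a product of two fraction graphs
(compare~\cite{badalyan,lattice}), and its size is
$\lfloor\frac{105}{4}\lfloor\frac{105}{4}\rfloor\rfloor$. What matters here is
that it also avoids the chords of $\Gamma_{21}$. The bounds
of~\cite{baumert,bpz} for $C_{21}$ rest on an independent set of size $11441$
in the fourth power.

\subsection*{The cycle \(C_{23}\)}

Applying Lemma~\ref{lem:expand} to the bound for $C_{21}$ gives
\[
  \alpha(C_{23}^{\boxtimes8})\geq(23/21)^8\cdot682\cdot21^4.
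\]
This completes the proof of Theorem~\ref{thm:main}. The bounds
of~\cite{baumert,bpz} for $C_{23}$ rest on an independent set of size $16466$
in the fourth power.

\section{Verification}

The proofs above have not been formalised in a proof assistant. They use no
computer search and no external data. Those for $C_{13}$, $C_{21}$ and $C_{23}$
are self-contained. The proof for $C_{19}$ quotes one result,
Theorem~\ref{thm:gao}. Its finite checks are the twelve words in the proof of
Lemma~\ref{lem:tuple} and the eleven steps of the recursion, all of which are
displayed.

\end{document}
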